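# How Fast Is Fast-tracking? Convergence Rates of Value Iteration for Stationary MOMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Péron et al. (2017) speed up adaptive management solvers by initializing them with the policies that are optimal for each of $n$ candidate models. We ask whether this is only a head start or a change in the rate of convergence. For exact value iteration with discount factor $\gamma$, we show that their initialization gives a rate of at most $\gamma\rho$. Here $\rho$ is a min–max Chernoff coefficient of the models, and $\rho<1$ when no policy can keep two models indistinguishable forever. Suppose that $\rho<1$, that the models allow the same outcomes, that every memoryless policy is irreducible, and that there are at least two actions. Then $\gamma\rho$ is the exact worst case over rewards. If each model also has unique optimal actions, no lower bound made of finitely many α-vectors improves the asymptotic error by more than a constant factor. For arbitrary finite dynamics, we characterize the initializations whose rate is below $\gamma$, and we construct one. It reaches accuracy $\varepsilon$ in $O(\log\frac{1}{\varepsilon(1-\gamma)})$ backups, with a constant that depends only on the dynamics. When rewards do not depend on the model, it uses at most $2^n-1$ α-vectors per state, and some instances require that many.

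## Introduction

In adaptive management, a manager controls a system while learning which of several models describes it (Walters and Hilborn 1978). When the true model is fixed and belongs to a finite set, the problem is a stationary mixed observability Markov decision process, or stationary MOMDP (Chadès et al. 2012). Solvers start from a lower bound of the value function and improve it by Bellman backups (Spaan and Vlassis 2005; Ong et al. 2010).

Péron et al. (2017) proposed the initial bound $Init$, obtained by solving each model separately and evaluating each resulting policy in every model. They proved that $Init$ is exact in the corners of the belief space and, under some assumptions, tangent to the value function there. In their experiments it also made the optimality gap close faster, even on an instance where the initial value did not improve.

Their theorems concern the bound before any backup is made. Can an initialization change the *rate* at which backups converge, and is $Init$ the best choice? The standard guarantee is a factor $\gamma$ per backup from any starting point. With their value $\gamma=0.999$, this means about 2,300 backups per decimal digit.

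Related ideas appear in several fields. Bounds built from the fully observed problems were used as terminal values by van Hee (1978). Morton and Wecker (1977) obtain rates below $\gamma$ for relative values from ergodicity, which fails here because the corners are absorbing. In verification, stationary MOMDPs are called multiple-environment MDPs (Raskin and Sankur 2014), and Chatterjee et al. (2020) exploit the decrease of belief entropy in them. Closest to our work, Bordais and Raskin (2026) approximate parity values by counting informative steps, solving an MDP between such steps, and discarding improbable models. Lemma 1 borrows their induction on the support of the belief. We also use the tilting method of Chernoff (1952), its Markov chain version (Koopmans 1960), and policy improvement for spectral radii (Howard and Matheson 1972). To our knowledge, the dependence of the rate on the initialization has not been determined for stationary MOMDPs.

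We first bound the rate of $Init$ by $\gamma\rho$ (Theorem 1). We then show that an initialization has a rate below $\gamma$ unless it fails at a belief where optimal management stops learning (Theorem 2). A finite extension of $Init$ never fails there, and its rate is bounded away from 1 uniformly in $\gamma$ (Theorem 3). Under uniqueness and regularity assumptions, no initialization beats $Init$ by more than a constant factor (Theorem 4), and $\gamma\rho$ is attained for suitable rewards (Theorem 5).

The next section fixes notation. We then present the approach and the theorems, followed by a case study on the number of α-vectors and a discussion. Two lemmas are proved in the Appendix.

## Mixed observability Markov decision process

### Stationary MOMDPs

The sets of states $X$, actions $A$, observations $O$ and models $Y$ are finite, with $n=|Y|\ge2$. Rewards $r(x,y,a)$ lie in $[0,1]$, and $0<\gamma<1$. After each action the manager sees an *outcome* $\omega\in X\times O$, whose first component $x_\omega$ is the next state. Its probability in model $y$ is $P_y(\omega|x,a)$. We call these probabilities the *dynamics* and write $p$ for the smallest positive one.

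The belief simplex is $B$ and its corners are $e_y$. Functions on $X\times B$ are extended to weights $w\in\mathbb R_+^Y$ by positive homogeneity. We write $|w|=\sum_yw_y$, and $\|\cdot\|$ for the supremum norm on $X\times B$. With $\circ$ denoting the coordinatewise product, the Bellman operator $H$ is given by

$$P_aV(x,w)=\sum_\omega V\big(x_\omega,P(\omega|x,a)\circ w\big),\qquad HV(x,w)=\max_a\big[r(x,\cdot,a)\cdot w+\gamma P_aV(x,w)\big].$$

Its fixed point $V^*(x,\cdot)$ is a supremum of linear functions with coefficients in $[0,\frac1{1-\gamma}]$.

A *plan* is a map $\sigma:X\to A$. Its value from $x$ in model $y$ is $\alpha_x^\sigma(y)$. Let $\sigma_y$ be an optimal plan for model $y$, with value $V_y^*$. The bound of Péron et al. and the perfect-information bound are

$$Init(x,w)=\max_y\alpha^{\sigma_y}_x\cdot w,\qquad U(x,w)=\sum_yw_yV_y^*(x).$$

They satisfy $Init\le H\,Init\le V^*\le HU\le U$.

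### Value iteration

An *initialization* is a function $V_0\le V^*$ such that each $V_0(x,\cdot)$ is a maximum of finitely many linear functions, called α-vectors. Its error after $T$ backups is $E_T=V^*-H^TV_0$. Its *rate* is $\limsup_T\|E_T\|^{1/T}$.

The loss of action $a$ is

$$g(x,w,a)=V^*(x,w)-r(x,\cdot,a)\cdot w-\gamma P_aV^*(x,w)\ge0,$$

and $a$ is *optimal* when this loss is zero. Subtracting $H(H^TV_0)$ from $V^*$ gives

$$E_{T+1}=\mathcal DE_T,\qquad \mathcal DE(x,w)=\min_a\big[g(x,w,a)+\gamma P_aE(x,w)\big].\tag{1}$$

The operator $\mathcal D$ is monotone. For $E\ge0$ and $0\le c\le1$, it satisfies $\|\mathcal DE\|\le\gamma\|E\|$ and $\mathcal D(cE)\ge c\,\mathcal DE$.

Every rate is therefore at most $\gamma$. Equation 1 also gives $E_T(x,e_y)\ge\gamma^T\min_{x'}E_0(x',e_y)$. So an initialization that is inexact in every state at some corner has rate exactly $\gamma$.

## Proposed approach

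### Property of stationary MOMDPs

A pair $(x,a)$ is *uninformative* for a set $S\subseteq Y$ if $P_y(\cdot|x,a)$ is the same for all $y\in S$. Otherwise it is *informative* for $S$.

A set of uninformative pairs is *closed* if every state that they can lead to, under the models in $S$, occurs in a pair of the set. Let $N_S$ be the largest closed set. It defines an ordinary MDP in which nothing is learned about $S$, and it is found by repeatedly deleting pairs that violate closure.

For $s\in[0,1]$, let $[u,v]_s=u^{1-s}v^s$ if $uv>0$, and $[u,v]_s=0$ otherwise. For two models and a plan, define the matrix

$$M^{yy'}_\sigma(s)(x,x')=\sum_{\omega:\,x_\omega=x'}\big[P_y(\omega|x,\sigma(x)),\,P_{y'}(\omega|x,\sigma(x))\big]_s .$$

It is substochastic by Hölder's inequality. Writing spr for the spectral radius, we set

$$\rho=\max_{y\ne y'}\ \min_{s\in[0,1]}\ \max_\sigma\ \operatorname{spr}M^{yy'}_\sigma(s).$$

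This number depends only on the dynamics.

**Proposition 1.** *The following are equivalent: (i) $\rho<1$; (ii) $N_S$ is empty whenever $|S|=2$; (iii) $\operatorname{spr}M^{yy'}_\sigma(1/2)<1$ for all $\sigma$ and all $y\neq y'$.*

*Proof.* If $N_{\{y,y'\}}$ is nonempty, a plan that stays in it has a stochastic principal submatrix for every $s$. So (i) implies (ii).

A substochastic matrix of spectral radius 1 has a nonempty closed set of states whose rows sum to 1. For $s=1/2$, the two models agree on these rows, by the equality case of the Cauchy–Schwarz inequality. So (ii) implies (iii). Finally, (iii) implies (i) by definition. □

### Algorithm

A belief can be absorbing without being a corner, because it may be optimal to stop learning (Rothschild 1974). Algorithm 1 adds α-vectors for such beliefs.

**Algorithm 1** Calculation of $Init^+$

1. If the rewards depend on $y$, let $\Sigma$ be the set of all plans.
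2. Otherwise, for each nonempty $S\subseteq Y$ with $N_S\ne\emptyset$, find an optimal plan $\sigma_S$ of the MDP $N_S$ and extend it arbitrarily to $X$. Let $\Sigma$ be the set of these plans.
3. Evaluate every $\sigma\in\Sigma$ in every model.
4. Return $Init^+(x,w)=\max_{\sigma\in\Sigma}\alpha^\sigma_x\cdot w$.

In step 2, the singletons $S$ give the plans of $Init$. If $\rho<1$, no other set contributes.

### Theoretical results

Let $G=\max_{x,y,y'}\big(V^*_{y'}(x)-\alpha_x^{\sigma_y}(y')\big)\le\frac1{1-\gamma}$. This is the largest loss from following the plan of a wrong model.

**Theorem 1.** *For every $\lambda>\rho$ there is a constant $C$, depending only on $\lambda$ and the dynamics, such that*

$$\|V^*-H^TInit\|\le\|H^TU-H^TInit\|\le CG(\gamma\lambda)^T\quad\text{for all }T.$$

*In particular, the rate of $Init$ is at most $\gamma\rho$.*

*Proof.* Fix a pair of models and an $s$ attaining the minimum in the definition of $\rho$. For each plan, put $u_\sigma=(I-M_\sigma(s)/\lambda)^{-1}\mathbf 1\ge\mathbf 1$. Let $u=u_\sigma$ have the largest sum of entries. We claim that

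$$M_{\sigma'}(s)u\le\lambda u\quad\text{for every plan }\sigma'.$$

Suppose this fails in state $x$, and let $\sigma''$ use $\sigma'$ in $x$ and $\sigma$ elsewhere. Then $\mathbf 1+M_{\sigma''}(s)u/\lambda\ge u$, strictly in $x$. Iterating gives $u_{\sigma''}\ge u$, strictly in $x$, which contradicts the choice of $u$.

Order the models, make this choice for each pair, and define

$$\Phi(x,w)=\sum_{y<y'}u^{yy'}(x)\,[w_y,w_{y'}]_{s_{yy'}} .$$

The bracket is multiplicative and lies between the minimum and the sum of its arguments. Hence, for every action $a$,

$$P_a\Phi\le\lambda\Phi,\qquad |w|-\max_yw_y\le\Phi(x,w)\le C|w|.\tag{2}$$

Using the plan of the heaviest model gives $U-Init\le G(|w|-\max_yw_y)\le G\Phi$. Since $HV-HV'\le\gamma\max_aP_a(V-V')$, induction yields $H^TU-H^TInit\le G(\gamma\lambda)^T\Phi$. Finally, $V^*$ lies between the two iterates. □

States where $U=Init$ at all beliefs, such as absorbing states with zero reward, may be deleted from the matrices. The gap stays zero there, so the same induction works with $\Phi=0$ in those states.

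As an illustration, suppose that at each step two models give probabilities $0.4$ and $0.6$ to some observed event. Then $\rho\le2\sqrt{0.24}<0.98$. With $\gamma=0.999$, the asymptotic cost of a decimal digit falls from about 2,300 backups to at most 110.

Theorem 1 gives no improvement when $\rho=1$. To cover that case, fix a belief $b$ with support $S$. Draw an arrow from $x$ to $x'$ if some action that is optimal at $(x,b)$ and uninformative for $S$ can lead to $x'$ under the models in $S$. We call $(x,b)$ *trapped* if all optimal actions are uninformative for $S$, both at $x$ and at every state reachable from $x$ along arrows. Corners are always trapped.

By the inequality of arithmetic and geometric means, $\sum_\omega\prod_{y\in S}P_y(\omega|x,a)^{1/|S|}\le1$, with equality only for uninformative pairs. Choose $\delta\in(0,1)$ so that this sum is at most $1-\delta$ for every $S$ and every pair informative for $S$. Put

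$$\theta=1-\delta p^{|X|-1}.$$

**Lemma 1.** *Consider an initialization whose α-vectors have entries at least $-L_0$, where $L_0\geq0$, and put $L=L_0+\frac1{1-\gamma}$. Let $\tau(T)$ be the supremum of $E_T$ over trapped pairs. Let $\eta_k(T)$ be its supremum over all states and all beliefs supported on at most $k$ models. Then $\eta_1\le\tau$ and, for $2\le k\le n$,*

$$\eta_k(t+j)\le\gamma^t\Big(\max\{\eta_{k-1}(j),\tau(j)\}+L\theta^{\lfloor t/|X|\rfloor}\Big).$$

*Proof.* The first claim holds because corners are trapped. For the second, fix $S$ with $|S|=k$.

Select an optimal action at every $(x,b)$ as follows. Take one that is informative for the support of $b$ if possible. Otherwise, if $(x,b)$ is not trapped, take the first action on a shortest path of arrows to a state that has one. At trapped pairs take any optimal action. Let $P_*$ be the operator $P_a$ for this selection. Equation 1 gives $E_{t+j}\le\gamma^tP_*^tE_j$.

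For $w$ supported in $S$, define $\Psi(x,w)=\prod_{y\in S}w_y^{1/k}$, except that $\Psi=0$ at trapped pairs. Successors of trapped pairs are trapped, so $P_*\Psi\le\Psi$.

If $\Psi(x,w)>0$, the selected policy reaches an informative pair along a path of at most $|X|-1$ uninformative steps. The belief is constant along this path, and the path has probability at least $p^{|X|-1}$. The informative step then removes at least a fraction $\delta$ of the geometric mean. Hence $P_*^{|X|}\Psi\le\theta\Psi$.

Backups preserve the lower bound $-L_0$ on the entries of α-vectors. Setting a coordinate $w_y$ to zero therefore lowers $E_j(x,w)$ by at most $Lw_y$. The smallest coordinate in $S$ is at most the geometric mean, so

$$E_j(x,w)\le\max\{\eta_{k-1}(j),\tau(j)\}\,|w|+L\Psi(x,w).$$

Apply $\gamma^tP_*^t$, and use $P_*|w|=|w|$ and $\|\Psi\|\le1$. □

**Theorem 2.** *For every stationary MOMDP and every initialization, exactly one of the following holds.*

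1. *There are a belief $b$ and a constant $c>0$ such that $\max\{E_T(x,b):(x,b)\text{ is trapped}\}\ge c\gamma^T$ for all $T$.*
2. *The rate is strictly less than $\gamma$.*

*Proof.* The two cases clearly exclude each other. For a belief $b$, let $R_b$ be the set of states $x$ such that $(x,b)$ is trapped. For functions $f$ on $R_b$, define

$$\mathcal T_bf(x)=\min_{a\text{ optimal at }(x,b)}\sum_\omega P_y(\omega|x,a)f(x_\omega),$$

where $y$ is any model in the support of $b$. Let $\chi_b$ be the indicator of $\{x\in R_b:E_0(x,b)>0\}$. Choose $c_b>0$ below all positive values of $E_0(\cdot,b)$ and $g(\cdot,b,\cdot)$. Induction in Equation 1 gives, on $R_b$,

$$c_b\gamma^T\mathcal T_b^T\chi_b\le E_T(\cdot,b)\le\|E_0\|\gamma^T\mathcal T_b^T\chi_b.\tag{3}$$

For the lower bound, note that a suboptimal action costs at least $c_b$, while $\mathcal T_b^T\chi_b\le1$.

The maximum of $\mathcal T_b^T\chi_b$ is nonincreasing in $T$. If its limit is positive for some $b$, the first case holds.

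Otherwise all these sequences tend to zero. Schweitzer and Federgruen (1979) proved that in a finite undiscounted MDP, if the $T$-th value iterate minus $T$ times the optimal gain converges, then it converges geometrically. We apply this with zero rewards. There are only finitely many distinct pairs $(\mathcal T_b,\chi_b)$, so $\tau(T)\le C(\gamma\mu)^T$ for some $C$ and some $\mu<1$.

The same bound holds for $\eta_1$. Suppose that a bound of this form holds for both $\tau$ and $\eta_{k-1}$. Choose $\beta\in(0,1)$ so small that $\gamma^{-\beta}\theta^{(1-\beta)/|X|}<1$. Lemma 1 with $j=\lfloor\beta T\rfloor$ gives

$$\gamma^{-T}\eta_k(T)\le C\mu^j+L\gamma^{-j}\theta^{\lfloor(T-j)/|X|\rfloor}.$$

Both terms decay geometrically in $T$. By induction on $k$, so does $\gamma^{-T}\eta_n(T)=\gamma^{-T}\|E_T\|$. □

**Theorem 3.** *For every stationary MOMDP, the rate of $Init^+$ is strictly less than $\gamma$. Moreover,*

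$$\|V^*-H^TInit^+\|\le\frac{n-1}{1-\gamma}\;\theta^{\left\lfloor T/((n-1)|X|)\right\rfloor},$$

*where $\theta<1$ depends only on the dynamics.*

*Proof.* Let $(x,b)$ be trapped, and let $S$ be the support of $b$. Let $\sigma$ choose in each state an action that is optimal at $b$. When $\sigma$ is followed from $(x,b)$, the belief never changes, so $V^*(x,b)=\alpha^\sigma_x\cdot b$.

If the rewards depend on $y$, then $\sigma\in\Sigma$. Otherwise, the pairs that $\sigma$ uses from $x$ lie in $N_S$, so $\sigma_S$ earns at least as much in every model of $S$. In both cases $E_0(x,b)=0$.

Equation 3 now gives $\tau=0$, and Theorem 2 gives the first claim. For the second, apply Lemma 1 successively for $k=n,\dots,2$, with $L_0=0$ and $t=|X|\lfloor T/((n-1)|X|)\rfloor$. □

**Corollary 1.** *For fixed rational dynamics, $V^*(x,b)$ can be approximated within $\varepsilon$ in time polynomial in the binary lengths of the rational inputs $r$, $b$, $\gamma$ and $\varepsilon$.*

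*Proof.* Evaluate $H^TInit^+(x,b)$ by backward induction, with $T=O(1+\log\frac1{\varepsilon(1-\gamma)})$. The weights reached by a history depend only on how often each triple $(x,a,\omega)$ occurs in it. So polynomially many weight vectors arise, and all numbers have polynomial length. □

We now ask whether another initialization can do better than $Init$. The following assumptions strengthen the two used by Péron et al.

**Assumption 1:** In each model, every state has a unique optimal action.

**Assumption 2:** For each $(x,a)$, all models allow the same outcomes. Every plan induces an irreducible chain on $X$, and $\rho<1$.

Let $K$ be the set of beliefs whose support consists of models with the same optimal plan. It is a union of faces of $B$, it contains the corners, and $Init=U$ on it. For two models labeled 1 and 2, write $w(z)=e_1+\exp(z)e_2$.

**Lemma 2.** *Under Assumptions 1 and 2:*

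- *(a) Every initialization is at most $Init$ in some neighborhood of $K$.*
- *(b) $V^*(x,b)>Init(x,b)$ for all $x$ and all $b\notin K$.*
- *(c) If $\sigma_1\ne\sigma_2$, there is a constant $C$ with $(V^*-Init)(x,w(z))\ge\exp(-C(1+|z|))$ for all $x$ and $z$.*

The proof is in the Appendix. Part (a) is where the tangency of $Init$ is used.

**Theorem 4.** *Under Assumptions 1 and 2, for every initialization $V_0$ there are $c>0$ and $m$ such that*

$$V^*-H^TV_0\ \ge\ c\,(V^*-H^TInit)$$

*at every state and belief, for all $T\ge m$.*

*Proof.* Write $E'_T$ and $E_T$ for the errors of $V_0$ and $Init$. By Lemma 2(a), $E'_0\ge E_0$ on an open neighborhood $N$ of $K$.

Equation 2 gives $\mathbb E[1-\max_yb_m(y)]\le C\lambda^m$ with $\lambda<1$, for every policy and starting point. So we can fix $m$ such that, in all cases, $b_m\in N$ with positive probability.

Belief updates preserve supports. Thus $b\notin K$ implies $b_m\notin K$. Unrolling Equation 1 along its minimizing actions and using Lemma 2(b), we obtain $E'_m(x,b)>0$ for all $b\notin K$.

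Belief updates are also continuous and map $K$ into $K$. Hence $K$ has an open neighborhood $N'$ from which every belief reachable in $m$ steps lies in $N$. On $N'$, monotonicity gives $E'_m\ge E_m$. On the compact set $B\setminus N'$, the continuous function $E'_m$ is bounded away from zero.

Therefore $E'_m\ge cE_m$ everywhere, for some $c\in(0,1]$. This inequality persists under backups because $\mathcal D$ is monotone and $\mathcal D(cE)\ge c\,\mathcal DE$. □

It remains to see whether Theorem 1 is sharp. Fix models 1 and 2 and write $M_\sigma=M_\sigma^{12}$. Under Assumption 2 this matrix is irreducible, so its spectral radius is differentiable in $s$. Put

$$d_\sigma(s)=\frac{d}{ds}\log\operatorname{spr}M_\sigma(s).$$

**Lemma 3.** *Suppose that Assumptions 1 and 2 hold and that $\sigma_1\ne\sigma_2$. Let $s\in(0,1)$, and let $u$ be a positive vector with $M_{\sigma_1}(s)u=\lambda u$. Suppose that either*

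- *(a) $d_{\sigma_1}(s)=0$; or*
- *(b) $M_{\sigma_2}(s)u=\lambda u$ and $d_{\sigma_1}(s)\ge0\ge d_{\sigma_2}(s)$, and no action outside $\{\sigma_1(x),\sigma_2(x)\}$ is optimal at $(x,b)$ for any $b$ on the edge $[e_1,e_2]$.*

*Then $\|V^*-H^TInit\|\ge(\gamma\lambda)^T\exp(-C\sqrt T)$ for some $C$ and all $T\ge1$.*

This lemma is also proved in the Appendix.

**Theorem 5.** *Suppose that the dynamics satisfy Assumption 2.*

1. *For any rewards satisfying Assumption 1 and any two models with $\sigma_y\ne\sigma_{y'}$, every initialization has rate at least $\gamma\min_s\operatorname{spr}M^{yy'}_{\sigma_y}(s)$.*
2. *If $|A|\ge2$, then for every $\gamma$ there are rewards satisfying Assumption 1 for which $\|V^*-H^TInit\|^{1/T}\to\gamma\rho$ and no initialization has a smaller rate.*

*Proof.* By Theorem 4, it suffices to bound the error of $Init$ from below.

All the matrices are stochastic at $s=0$ and $s=1$, and have spectral radius below 1 at $s=1/2$. Hence the minima over $s$ are attained in $(0,1)$. The first claim follows from Lemma 3(a).

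For the second claim, label as 1 and 2 a pair attaining $\rho$, and let $s$ be its minimizer. Call a plan *slowest* if $\operatorname{spr}M_\sigma(s)=\rho$. The derivatives $d_\sigma(s)$ of the slowest plans cannot all be positive or all be negative, since moving $s$ would then lower the maximum.

If a slowest plan has derivative zero, call it $\sigma_1$, and let $\sigma_2$ be any other plan.

Otherwise, choose slowest plans with $d_{\sigma_1}(s)>0>d_{\sigma_2}(s)$. Let $u$ be the Perron vector of $M_{\sigma_1}(s)$. Suppose that $M_{\sigma_2}(s)u$ exceeds $\rho u$ in some state. Using $\sigma_2$ there and $\sigma_1$ elsewhere would give an irreducible matrix of spectral radius above $\rho$, which is impossible. So $M_{\sigma_2}(s)u\le\rho u$. Multiplying by the positive left Perron vector of $M_{\sigma_2}(s)$ shows that equality holds.

In both cases, put $\sigma_y=\sigma_1$ for the remaining models and define

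$$r(x,y,a)=\begin{cases}1&\text{if }a=\sigma_y(x),\\ (1+\gamma)/2&\text{if }a\in\{\sigma_1(x),\sigma_2(x)\}\setminus\{\sigma_y(x)\},\\ 0&\text{otherwise.}\end{cases}$$

Then $V_y^*=\frac1{1-\gamma}$, and Assumption 1 holds with optimal plans $\sigma_y$. An action with zero reward earns at most $\frac\gamma{1-\gamma}$ in total, whereas $\sigma_1$ earns at least $\frac{1+\gamma}{2(1-\gamma)}$. Such actions are therefore never optimal.

Lemma 3 now applies with $\lambda=\rho$, and Theorem 1 gives the matching upper bound. □

The order of the minimum and the maximum in $\rho$ matters. Take one state, two models and two actions, where the second action exchanges the two observation laws of the first. The two spectral radii are $\psi(s)$ and $\psi(1-s)$ for a convex function $\psi$, so $\rho=\psi(1/2)$. In general this exceeds $\min_s\psi(s)$. An optimal manager can thus remain undecided with exponentially higher probability than any fixed plan would.

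## Case study: harvesting with an unknown fragile site

We show that the $2^n-1$ sets in step 2 of Algorithm 1 can all be needed.

A manager visits sites $1,\dots,n$ in rotation. Cautious harvesting pays $1-\kappa$, where $\kappa=\gamma/(4n)$, and intensive harvesting pays 1. In model $y$, site $y$ is fragile: harvesting it intensively sends the system to an absorbing state with zero reward. All other transitions lead to the next site, and only the state is observed. There are $n+1$ states and two actions, and the rewards do not depend on the model.

**Proposition 2.** *In this problem, every initialization with rate less than $\gamma$ has at least $2^n-1$ α-vectors in state 1. In particular, $Init$ has rate $\gamma$.*

*Proof.* Let $b$ have support $S$, with all its positive entries at least $1/(2n)$. At a site outside $S$, both actions have the same outcome, so intensive harvesting is strictly better. At a site in $S$, intensive harvesting earns at most

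$$1+\frac{\gamma(1-1/(2n))}{1-\gamma}=\frac{1-2\kappa}{1-\gamma},$$

which is less than permanent caution earns. So every site is trapped at $b$, and

$$V^*(1,b)=v(S):=\frac1{1-\gamma}-\frac{\kappa}{1-\gamma^n}\sum_{i\in S}\gamma^{i-1}.$$

Let $b_S$ be uniform on a nonempty set $S$. The operator $\mathcal T_{b_S}$ rotates the sites. By Equation 3, an initialization with rate below $\gamma$ must therefore be exact at $(1,b_S)$.

Suppose that one α-vector is exact at both $b_S$ and $b_{S'}$, with $S\ne S'$. At their midpoint it takes the value $(v(S)+v(S'))/2$. This exceeds $v(S\cup S')$, which is the value of $V^*$ there, a contradiction. □

## Discussion

Fast-tracking changes the rate of convergence whenever $\rho<1$. Exactness in the corners is what brings the rate down to at most $\gamma\rho$. Under Assumptions 1 and 2, tangency is what makes $Init$ asymptotically as good as any finite initialization, however expensive. When $\rho=1$, the only obstacles to a rate below $\gamma$ are beliefs at which learning stops, and finitely many plans remove them.

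Theorem 3 also has a meaning for managers. The function $H^TInit^+$ is the value of managing adaptively for $T$ steps and then committing to one plan in $\Sigma$. For given dynamics, a learning phase that is logarithmic in the planning horizon $1/(1-\gamma)$ is therefore nearly optimal, for all priors and rewards.

Our results count exact backups, or equivalently the depth of a full lookahead. They do not bound the running time of a particular point-based solver. The constants can be large: $1/(1-\theta)$ may be exponential in $|X|$, and the degree in Corollary 1 depends on the dynamics. For given rewards, Theorems 1 and 5 bracket the rate of $Init$ but need not determine it. An exact formula for each instance remains open.

## Appendix

**Proof of Lemma 2.** By Proposition 1, there is $\mu<1$ such that, for every plan $\sigma$ and all $y\neq y'$,

$$\sum_{|h|=t}\sqrt{P_y(h)P_{y'}(h)}=\big(M_\sigma^{yy'}(1/2)^t\mathbf 1\big)(x)\le C\mu^t.\tag{4}$$

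Here $h$ ranges over the histories generated by $\sigma$ from $x$.

(a) We first recall the tangency of Péron et al. (2017, Theorem 1), with a short proof for our setting. Let $w=e_y+\xi e_{y'}$ with $\xi>0$. Telescoping along the histories of $\sigma_y$ gives

$$V^*(x,w)-\alpha_x^{\sigma_y}\cdot w=\sum_h\gamma^{|h|}g\big(x_h,P(h)\circ w,\sigma_y(x_h)\big).$$

The loss $g$ is Lipschitz in the weights and vanishes for $\sigma_y$ at $e_y$. So each term is at most $C\xi\gamma^{|h|}P_{y'}(h)$. Each term is also zero for small $\xi$, because $\sigma_y$ is the only optimal choice near $e_y$. By dominated convergence, the sum is $o(\xi)$.

Now let $\alpha$ be an α-vector of an initialization in state $x$. If $\alpha(y)=V_y^*(x)$ for some $y$, tangency gives $\alpha\le\alpha_x^{\sigma_y}$ in every coordinate. Otherwise $\alpha\cdot b<U(x,b)=Init(x,b)$ on $K$, and so $\alpha\cdot b<Init(x,b)$ near $K$. There are finitely many α-vectors, which proves (a).

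(b) Suppose that $V^*(x,b)=\alpha_x^\sigma\cdot b$ for a plan $\sigma$. Then $\sigma$ has zero loss at every state and belief that it reaches. Let $y$ be in the support of $b$.

In model $y$, Equation 4 shows that $\sum_t\sqrt{b_t(y')/b_t(y)}$ has finite expectation for each $y'\ne y$. Hence $b_t\to e_y$ almost surely. Every state is visited infinitely often, so continuity gives $g(x',e_y,\sigma(x'))=0$ for all $x'$. Thus $\sigma=\sigma_y$ for every $y$ in the support, and $b\in K$.

(c) By irreducibility and Assumption 1, every plan $\sigma\ne\sigma_y$ has $\alpha_x^\sigma(y)<V^*_y(x)$ in all states. So there is $R>0$ with the following two properties in every state:

- for $z\le-R$, we have $Init(x,w(z))=\alpha_x^{\sigma_1}\cdot w(z)$;
- for $z\ge R$, we have $(\alpha_x^{\sigma_2}-\alpha_x^{\sigma_1})\cdot w(z)\ge1$.

Start from $z\le-R$, follow $\sigma_1$, and let $z_t$ be the log-odds of model 2 at time $t$. By Equation 4, the event $z_t<R$ has probability at most $C\mu^t\exp((R-z)/2)$ in model 2. This is below 1 for some $t=O(1+|z|)$. So some possible history of that length ends with $z_t\ge R$.

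Switching to $\sigma_2$ after this one history improves on $Init$ by at least $(\gamma p)^t$. This proves (c) for $z\le-R$. Large positive $z$ is symmetric, and bounded $z$ is covered by (b) and continuity. □

**Proof of Lemma 3.** We work on the edge $[e_1,e_2]$, where each step adds the bounded increment

$$\ell(x,a,\omega)=\log\frac{P_2(\omega|x,a)}{P_1(\omega|x,a)}$$

to the log-odds $z$.

*Restricting the policy.* By Assumption 1 and continuity, there are $R,\kappa>0$ such that the following actions have loss at least $\kappa$ at the normalized belief:

- every $a\ne\sigma_1(x)$ when $z\le-R$;
- every $a\ne\sigma_2(x)$ when $z\ge R$;
- in case (b), every $a\notin\{\sigma_1(x),\sigma_2(x)\}$.

Choose $c\in(0,1]$ with $c\|E_0\|<\kappa$. The functions $\mathcal D^t(cE_0)\le E_t$ all have norm below $\kappa$, so none of these actions attains the minimum that defines them. Unrolling $T$ steps gives a policy $\pi$ that avoids these actions and satisfies

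$$E_T(x_0,w(z_0))\ge c\gamma^T\sum_{|h|=T}P_1(h)\,E_0(x_T,w(z_T)),\tag{5}$$

where the sum is over the histories of $\pi$.

*Tilting.* Define

$$Q(\omega|x,a)=P_1(\omega|x,a)\exp\big(s\,\ell(x,a,\omega)\big)\frac{u(x_\omega)}{\lambda u(x)}.$$

This is a probability distribution when $a=\sigma_1(x)$, and in case (b) also when $a=\sigma_2(x)$. For histories that use only these actions,

$$P_1(h)=\lambda^TQ(h)\exp\big(-s(z_T-z_0)\big)\frac{u(x_0)}{u(x_T)}.\tag{6}$$

*Controlling the log-odds.* Let $\sigma$ be $\sigma_1$, or either plan in case (b). By the formula for the derivative of a simple eigenvalue, $d_\sigma=d_\sigma(s)$ is the stationary mean of $\ell$ under $Q$ and $\sigma$. Poisson's equation then gives a function $f$ on $X$ such that $\ell+f(x_\omega)-f(x)-d_\sigma$ has mean zero under $Q(\cdot|x,\sigma(x))$.

Summing these terms over the steps at which the action agrees with $\sigma$ gives a martingale with bounded increments. Apply Doob's inequality to the one or two martingales obtained. There is a constant $D$ such that, with $Q$-probability at least $1/2$,

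$$|z_{t'}-z_t-(t'-t)d_\sigma|\le D\sqrt T\tag{7}$$

on every interval $[t,t']\subseteq[0,T]$ during which such a plan $\sigma$ is followed.

In case (a), take $z_0=-R-D\sqrt T$ and apply Equation 7 to the plan $\sigma_1$ itself. On this event $z_t\le-R$ throughout, so these histories are also histories of $\pi$. They satisfy $|z_T|=O(\sqrt T)$.

In case (b), take $z_0=0$ and apply Equation 7 to $\pi$. During an excursion below $-R$, the policy follows $\sigma_1$, whose drift is nonnegative. During an excursion above $R$, it follows $\sigma_2$, whose drift is nonpositive. So $|z_T|\le R+\max|\ell|+D\sqrt T$.

In both cases $|w(z_0)|\le2$, and $|z_0|+|z_T|=O(\sqrt T)$ on a set of histories of $Q$-probability at least $1/2$. Substituting Equation 6 and Lemma 2(c) into Equation 5 completes the proof. □
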